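# THE EXACT DYNAMICS OF BOOSTING AGAINST A LONG PRICE LIST

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In Rubinstein (1993), a seller screens out buyers who use a single threshold by randomizing over three prices, alternately worth and not worth accepting. Cho and Libgober (2020) let these buyers combine thresholds through AdaBoost. We ask what this algorithm does when the seller lengthens her list. For $G$ alternating prices, with $G$ odd and large, we solve the dynamics. The algorithm visits the thresholds in cyclic order forever, and its weights converge to an explicit cycle of period $G$, which generalizes the known golden ratio cycle. The buyer's last mistake is in period $G-1$, although the standard guarantee takes order $G^2\log G$ periods. A different list hides one price for order $G^2$ periods, and no list achieves a larger order. As a result, the number of prices needed to overturn the rational outcome is of order $(1-\delta)^{-1/2}$, where $\delta$ is the discount factor.

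## 1. Introduction

A buyer who delegates purchases to an algorithm is protected only once the algorithm has learned which offers to accept. The offers are designed by a seller, who collects profit in the meantime. She therefore cares about which mistakes the algorithm makes along the way, and for how long.

Cho and Libgober (2020) study such a buyer in the pricing game of Rubinstein (1993). In that game the seller wants to exclude buyers who can only compare the price with one threshold. She does so with three prices, of which the lowest and highest are worth accepting and the middle one is not. Cho and Libgober show that a buyer who aggregates thresholds by Adaptive Boosting (AdaBoost) learns the correct response to any finite list. They also observe that their guarantee weakens as the list grows, which suggests that the seller could stall the buyer by adding prices.

A weak guarantee, however, does not show that learning is slow. This paper asks what actually happens when Rubinstein's list is extended to $G$ alternating prices. That list is the natural candidate for the seller, since it minimizes the advantage of the best threshold over a coin toss, and this advantage drives the guarantee.

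Our main result solves the dynamics on this list for large odd $G$, starting from the usual uniform weights. The algorithm may choose any threshold in any period, but it always moves one step further in the same direction. The advantage of its chosen threshold converges to the root in $(0,1)$ of

$$(1+r)^{G+1}(1-r)^{G-1}=1,$$

which determines the exact rate at which its loss vanishes. That rate is slow, about $2/G^2$. Yet the buyer's *decisions* are all correct from period $G$ on, and no method that adds one threshold per period could finish before period $G-1$.

The seller does better with fewer reversals. If she arranges prices in runs of eight and hides a single attractive price among eighteen unattractive ones, the buyer rejects it in almost all of the first $G^2/500$ periods. No list produces mistakes in $G^2$ or more periods. These two facts identify, up to a constant factor, how many prices a discounting seller needs.

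The two main proofs use the same device. Each step of the algorithm changes the product of the weights of exactly one pair of neighboring runs. Comparing the sum of the square roots of these products with the total weight gives a Lyapunov function in the first case. In the second, it bounds how often the algorithm can attend to unusually heavy or light parts of the list.

Section 2 discusses related work, and Section 3 presents the model. Section 4 collects some benchmarks, and Section 5 states the results. The longer proofs are in the appendices.

## 2. Literature

The closest mathematical work is Rudin, Daubechies, and Schapire (2004), who introduced the study of AdaBoost as a dynamical system. They solve the problem with three examples and three classifiers that each make one error, and find cycles governed by the golden ratio. We show below that Rubinstein's three prices are exactly this problem. They also find stable cycles in larger problems where each classifier makes one error. In our family each classifier errs on nearly half of the examples, and we follow the whole trajectory from uniform weights.

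Convergence to a cycle cannot be taken for granted: Wang (2026) gives an instance where it fails from uniform weights. Belanich and Ortiz (2023) prove convergence of time averages under conditions that include an eventual absence of ties, and Snedeker (2022) relates certain cycles to continued fractions. Rudin, Schapire, and Daubechies (2007) show that a limiting advantage $r$ produces the limiting margin $\Upsilon(r)=-\log(1-r^2)/\log\frac{1+r}{1-r}$, a function introduced by Rätsch and Warmuth (2005). Our equation is $\Upsilon(r)=1/G$, so its form could be guessed from their work. What we add is the path of the algorithm and the proof that it converges.

On the number of steps, an advantage of order $1/G$ for thresholds on the line is well known; see Jiang (2002). The classical lower bound for boosting (Schapire and Freund (2012), Chapter 13) uses an adversarial supply of classifiers. The lower bounds of Mukherjee, Rudin, and Schapire (2013) concern the exponential loss. Alon, Gonen, Hazan, and Moran (2023) bound the number of steps for weighted majorities of halfspaces, but on the line their lower bound is only linear in $G$. Our quadratic bound concerns the decision at one fixed price, with the best threshold chosen in every period.

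Within economics, we build on Cho and Libgober (2020, 2021). Braverman, Mao, Schneider, and Weinberg (2018) also study a seller facing a learning buyer. Their seller changes her mechanism over time, whereas ours commits to one price distribution.

## 3. Baseline Model

3.1. **Strategies and Payoffs.** In each period quality is $\theta\in\{L,H\}$ with probability $\pi_\theta>0$, and buyers value the good at $v_\theta$. There are $N_i>0$ buyers of type $i\in\{1,2\}$, and $N=N_1+N_2$. Production is free in state $L$. In state $H$, serving a type $i$ buyer costs $c_i$. We maintain the lemons condition

$$c_1>v_H>c_2>v_L>0,\qquad N_1(c_1-v_H)>N_2(v_H-c_2).$$

The seller commits to price distributions $\sigma(\cdot|\theta)$ on $[v_L,v_H]$, whose supports together consist of $G$ prices. She maximizes her discounted average profit, with discount factor $\delta$.

3.2. **Rational Buyers.** Type 2 buyers are rational. Call a price *good*, and set $y(p)=1$, if $\mathbf E(v|p)\ge p$. Otherwise it is *bad* and $y(p)=-1$. The *list* is the sequence of labels in increasing order of price. Rubinstein's benchmarks are

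$$\Pi_*=\pi_LNv_L,\qquad \Pi^*=\Pi_*+\pi_HN_2(v_H-c_2).$$

The first is the seller's value against rational buyers. The second is her value if she can also sell to type 2 alone in state $H$.

3.3. **Adaptive Boosting.** Type 1 buyers use the algorithm $\tau_A$ of Cho and Libgober (2020, Section 7), which observes every price in the list and its label. We do not study their variant that pools nearby prices.

Let $\mathcal H$ be the set of single-threshold classifiers with values $\pm1$, including both orientations and the two constants. Start from $F_0=0$. In period $t$, define weights and *scores* by

$$w_t(p)=e^{-y(p)F_{t-1}(p)},\qquad W_t=\sum_pw_t(p),\qquad e_t(h)=\sum_pw_t(p)y(p)h(p).$$

The algorithm picks $h_t\in\mathcal H$ with the highest score, and sets

$$r_t=\frac{e_t(h_t)}{W_t},\qquad \alpha_t=\frac12\log\frac{1+r_t}{1-r_t},\qquad F_t=F_{t-1}+\alpha_th_t .$$

We call $r_t$ the *edge* and $\alpha_t$ the *vote*. The total weight $W_t$ is the exponential loss. The buyer accepts $p$ in period $t$ if $F_t(p)\ge0$, and makes a *mistake* if this decision differs from the label. If one threshold fits the whole list, he uses it in every period. Our results hold however ties between classifiers are broken.

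We use two standard identities, both immediate from the definitions:

$$W_{t+1}=W_t\sqrt{1-r_t^2}=\frac{W_t}{\cosh\alpha_t},\qquad e_{t+1}(h_t)=0. \tag{3.1}$$

## 4. Preliminary Benchmarks

4.1. **The Standard Guarantee.** Fix a price $p$. Take the classifier that equals $y(p)$ exactly on the prices at or above $p$, and the one that equals $y(p)$ exactly on the prices at or below $p$. They cancel except at $p$, so their scores sum to $2w_t(p)$. Hence

$$e_t(h_t)\ge\max_pw_t(p). \tag{4.1}$$

In particular $r_t\ge1/G$. A mistake in period $t$ requires $W_{t+1}\ge1$, so by (3.1) there are none after period $2G^2\log G$.

4.2. **Prices on a Circle.** A *run* is a maximal set of consecutive prices with the same label. Suppose there are $m\ge3$ runs, with $m$ odd, and number them modulo $m$. *Cut* $j$ lies between runs $j$ and $j+1$. For $1\le j<m$, let $h^j$ be the threshold at cut $j$ that is correct on both adjacent runs. Let $h^m$ be the constant that is correct on runs $m$ and $1$. For every $j$, the classifier $h^j$ is correct on runs $j+1,j+3,\dots,j+m$ and wrong on the others. This pattern is invariant under rotations and reflections of the circle.

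Suppressing the period, let $w_j$ be the total weight of run $j$ and $e^j$ the score of $h^j$. Define

$$a_j=\sqrt{w_jw_{j+1}},\qquad S=\sum_ja_j\le W.$$

**Lemma 4.1.** *Every highest-scoring classifier is one of the $h^j$, and*

$$e^{j-1}+e^j=2w_j. \tag{4.2}$$

*Giving $h^j$ the vote $\alpha$ multiplies $a_j$ by $e^{-\alpha}$ and leaves every other $a_i$ unchanged.*

*Proof.* As in Lemma A.1 of Cho and Libgober (2020), a classifier that errs at a price next to its threshold is improved by moving the threshold past that price. The same applies to a constant that errs at the lowest or highest price. This proves the first claim. Next, $h^{j-1}$ and $h^j$ are both correct on run $j$ and disagree elsewhere, which gives (4.2). Finally, $h^j$ is correct on both of the runs $j$ and $j+1$, and on exactly one run in every other adjacent pair. □

4.3. **Three Prices.** On Rubinstein's list (good, bad, good), each $h^j$ errs at exactly one price. This is the example of Rudin, Daubechies, and Schapire (2004). The last misclassified price carries half of the weight, so $r_{t+1}=1/(1+r_t)$ for $t\ge2$, and $r_t\to(\sqrt5-1)/2$.

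## 5. Statement of the Main Results

5.1. **The Alternating List.** Let $G$ be odd and let the labels alternate. Then $r_1=1/G$, the smallest edge that (4.1) allows.

**Theorem 5.1.** *For all sufficiently large odd $G$, the following hold on the alternating list.*

(1) *The algorithm visits the $G$ cuts in cyclic order, moving one step in the same direction in every period.*

(2) *The edge converges to the unique $r^*\in(0,1)$ satisfying $(1+r^*)^{G+1}(1-r^*)^{G-1}=1$. The normalized weights $w_t/W_t$ converge to a cycle of period $G$. Specifically, if prices are numbered in the direction of travel from the cut last used, the limit is*

$$d_1=\frac{r^*}{2},\qquad d_{i+1}=\big(1+(-1)^{i-1}r^*\big)d_i .$$

*Consequently*

$$\lim_{t\to\infty}-\frac1t\log W_t=-\frac12\log\big(1-r^{*2}\big)=\frac{2+o(1)}{G^2}.$$

(3) *The buyer makes a mistake in period $G-1$ and none afterwards. He never makes a mistake at the same price in two consecutive periods.*

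*Proof.* See Appendix A. □

Part (3) is intuitive once part (1) is known. Consecutive classifiers cancel everywhere except at the price between them, so each period repairs one price.

The difficulty is part (1). In period 2 the algorithm is exactly indifferent between the two directions, and it faces a near tie when it comes back to the same place. We must show that it never turns around or skips ahead. The key is the quantity

$$\Delta_t=\sqrt{\tfrac12W_t(W_t+W_{t+1})}-S_t ,$$

which never increases along the cyclic path from period 2 on, and which vanishes precisely on the cycle in part (2).

5.2. **Hidden Prices.** A *cluster* consists of nine prices with one label, one *hidden* price with the opposite label, and nine more with the first label. For $k\ge1$, the *camouflaged list* consists, in increasing order of price, of:

- a cluster hiding a bad price among good ones;
- $2k$ runs of eight prices each;
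- a cluster hiding a good price among bad ones;
- $2k+1$ runs of eight prices each.

It has $m=4k+7$ runs and $G=32k+46$ prices.

**Theorem 5.2.** (1) *On any list of $G$ prices, the buyer makes mistakes in fewer than $G^2$ periods.*

(2) *There is a constant $C$ such that the following holds on every sufficiently long camouflaged list. In all but at most $CG$ of the first $\lfloor G^2/500\rfloor$ periods, the buyer accepts the entire first cluster and rejects the entire second cluster. In those periods he is wrong at both hidden prices.*

*Proof.* A mistake at $p$ in period $t$ implies $w_{t+1}(p)\ge1$. By (3.1) and (4.1), this gives $W_{t+2}^2\le W_{t+1}^2-1$. Since $W_t^2$ is positive and decreasing, with $W_1^2=G^2$, part (1) follows. For part (2), see Appendix B. □

The eighteen outer prices of a cluster are together too heavy to be misclassified often. The cuts next to the hidden price remain unattractive as long as the many ordinary runs retain most of their weight. Until then, the hidden price shares the decision made for its neighbors.

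5.3. **The Seller's Profit.** Let $V(G,\delta)$ be the supremum of the seller's profit over strategies with at most $G\ge2$ prices. For $q\in[0,1]$, define

$$\Psi(q)=\pi_L\max\{Nv_L,\ qN_1v_H\}+\pi_H\max\{0,\ N_2(v_H-c_2)-(1-q)N_1(c_1-v_H)\}.$$

Then $\Psi(1)\ge\Pi^*$. By the lemons condition, there is $q_0>0$ such that $\Psi(q)=\Pi_*$ for all $q\le q_0$.

**Proposition 5.3.** (1) *$\Pi_*\le V(G,\delta)\le\Psi(1-\delta^{G^2})$. In particular, $V(G,\delta)=\Pi_*$ whenever $G^2(1-\delta)\le q_0$.*

(2) *If $\delta\to1$ and $G^2(1-\delta)\to x\in(0,\infty]$, then*

$$\liminf V(G,\delta)\ge\Psi(1)-N_1c_1e^{-x/500}.$$

(3) *For large odd $G$, an alternating list earns at most $\Psi\big((1-\delta^{G-1})/(1+\delta)\big)$.*

*Proof.* See Appendix C. □

Thus order $(1-\delta)^{-1/2}$ prices are necessary to earn more than $\Pi_*$, and sufficient to come within any given distance of $\Pi^*$ or exceed it. A seller who simply extended Rubinstein's pattern would need at least order $(1-\delta)^{-1}$ prices to gain anything.

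## 6. Conclusion

The list that is worst for the usual guarantee is one on which the buyer's decisions become rational essentially as early as possible. A list with fewer reversals delays him for a time quadratic in its length. The advantage of the best simple classifier is therefore a poor guide to what a strategic seller will do.

Two questions remain open. Our proof of Theorem 5.1 covers large odd $G$ without giving an explicit bound, and we expect the cycle to emerge for every odd $G\ge3$. We also do not know the best constant in Theorem 5.2, which lies between $1/500$ and $1$.

## Appendix A. Proof of Theorem 5.1

Here $m=G$. We study the *sweep*, the process that uses the cuts in cyclic order, computing each vote from the score of the cut it uses. We show that the sweep converges, and then that it always uses a highest-scoring cut. All terms $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ and are uniform in the period and the price. The norm $\|\cdot\|$ is Euclidean.

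A.1. **A Lyapunov function.** In each period $t\ge2$, renumber the prices so that the cut last used is $m\equiv0$ and the next is $1$. By (3.1), $e^0=0$. With (4.2), this gives

$$\sum_{i\text{ odd}}w_i=\sum_{i\text{ even}}w_i=\frac W2,\qquad r=\frac{2w_1}{W}, \tag{A.1}$$

where $1\le i\le m$. Write $w_{m+1}=w_1$, and let primes denote the next period. Then $w_i'=w_{i+1}e^{-\alpha}$ for odd $i$ and $w'_i=w_{i+1}e^{\alpha}$ for even $i$. Define

$$\gamma_i=\sqrt{1+(-1)^{i-1}r},\qquad g_i=\frac12\log\frac{w_{i+1}}{w_i}-\log \gamma_i,\qquad u_i=(-1)^{i-1}g_i .$$

Substituting the update gives

$$r'=re^{2u_1},\qquad u_i'=-u_{i+1}-k_i\quad(i<m),\qquad u'_m=u_1-k_m, \tag{A.2}$$

where $k_i=\frac12\log\frac{1+r'}{1+r}$ for odd $i$ and $k_i=\frac12\log\frac{1-r}{1-r'}$ for even $i$. Since the ratios $w_{i+1}/w_i$ multiply to one,

$$4\sum_ig_i=-\log\big[(1+r)^{m+1}(1-r)^{m-1}\big]. \tag{A.3}$$

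Let $\phi(r)=\frac12(\sqrt{1+r}+\sqrt{1-r})$. It satisfies

$$2\phi(r)^2=1+\sqrt{1-r^2},\qquad \phi(r)\big(\sqrt{1+r}-\sqrt{1-r}\big)=r .$$

The quantity introduced in Section 5.1 is $\Delta=W\phi(r)-S$.

**Lemma A.1.** *In every period $t\ge2$,*

$$\Delta=\sum_ia_i(\cosh u_i-1),\qquad \sum_ia_i\sinh u_i=0,\qquad \Delta'\le\Delta .$$

*If $r\to0$ and $r'/r\to1$, then $\Delta-\Delta'=(\frac3{16}+o(1))W(r'-r)^2$.*

*Proof.* We have $a_ie^{g_i}=w_{i+1}/\gamma_i$ and $a_ie^{-g_i}=\gamma_iw_i$. By (A.1),

$$\sum_ia_ie^{u_i}=\frac{W/2+w_1}{\sqrt{1+r}}+\frac W2\sqrt{1-r},\qquad \sum_ia_ie^{-u_i}=\frac W2\sqrt{1+r}+\frac{W/2-w_1}{\sqrt{1-r}}.$$

Both sums equal $W\phi(r)$, which proves the two identities.

By Lemma 4.1, $S-S'=a_1(1-e^{-\alpha})$. By (A.2), $a_1=\frac W2\sqrt{rr'(1+r)}$. Hence $\Delta-\Delta'=WD(r')$, where

$$D(s)=\phi(r)-\sqrt{1-r^2}\,\phi(s)-\frac{r\sqrt{rs}}{2\phi(r)} .$$

The identities for $\phi$ show that $D$ and its first derivative vanish at $s=r$. The function $D$ is convex, because $\phi$ and the square root are concave. Thus $D\ge0$. When $r\to0$ and $s/r\to1$, its second derivative tends to $\frac14+\frac18$, which gives the last claim. □

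A.2. **Convergence of the sweep.** Define $E=2m^3\Delta/W$.

**Lemma A.2.** *Suppose $r\le4/m$ and $E\le2$. Then $w_i=(1+o(1))W/m$ for every $i$, both $r$ and $r'$ equal $(2+o(1))/m$, and*

$$m^2\|u\|^2=(1+o(1))E,\qquad k_i=\frac{2+o(1)}{m}u_1,$$

$$\frac{W'}{W}=1-\frac{2+o(1)}{m^2},\qquad \frac{\Delta-\Delta'}{W}=\frac{3+o(1)}{m^2}u_1^2 .$$

*Proof.* Lemma A.1 gives $\Delta=\sum_i(\sqrt{w_{i+1}}-\gamma_i\sqrt{w_i})^2/(2\gamma_i)$. By Cauchy–Schwarz,

$$\sum_i\big|\sqrt{w_{i+1}}-\gamma_i\sqrt{w_i}\big|=O\big(\sqrt{m\Delta}\big)=O\big(\sqrt W/m\big).$$

Every product $\gamma_i\gamma_{i+1}\cdots\gamma_l$ with $1\le i\le l\le m$ is $1+O(1/m)$. Therefore $\sqrt{w_i}=(1+O(1/m))\sqrt{w_1}+O(\sqrt W/m)$. Since the weights sum to $W$, each is $(1+o(1))W/m$. It follows that $a_i=(1+o(1))W/m$ and $u_i=o(1)$. The other claims now follow from (3.1), (A.1), (A.2) and Lemma A.1. □

**Lemma A.3.** *Let $m$ be large, and suppose $r_t\le4/m$ and $E_t\le1$. Then the hypotheses of Lemma A.2 hold in periods $t,\dots,t+m$, and*

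$$\max_{t\le s\le t+m}E_s\le\Big(1+\frac{2+o(1)}m\Big)E_t,\qquad E_{t+m}\le\Big(1-\frac1{25m}\Big)E_t,$$

$$\sum_{s=t}^{t+m-1}|\alpha_{s+1}-\alpha_s|=O(m^{-3/2}).$$

*Proof.* The hypotheses and the first bound follow by induction from Lemma A.2, since $\Delta$ never increases and $W$ falls by a fraction $(2+o(1))/m^2$ per period.

Let $u=u(t)$ and $f_i=(-1)^{i-1}u_1(t+i-1)$ for $1\le i\le m$. Iterating (A.2) gives

$$u_i=f_i-\frac2m\sum_{l<i}(1+o(1))f_l . \tag{A.4}$$

The error terms form a vector of norm $o(\|f\|)$. Put $n=(m+1)/2$ and $P_i=\sum_{l<i}f_l-\sum_{l<n}f_l$. By Cauchy–Schwarz,

$$P_i^2\le(i-n)\sum_{l\ge n}f_l^2\quad(i\ge n),\qquad P_i^2\le(n-i)\sum_{l<n}f_l^2\quad(i<n).$$

Thus $\|P\|^2\le m^2\|f\|^2/8$. By (A.4), $u$ lies within distance $(1+2^{-1/2}+o(1))\|f\|$ of a constant vector. Also, $\sum_ia_i\sinh u_i=0$ implies $|\sum_iu_i|=o(\sqrt m\,\|u\|)$, so the projection of $u$ on the constant vectors has norm $o(\|u\|)$. We conclude that

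$$\|u\|\le\big(1+2^{-1/2}+o(1)\big)\|f\| .$$

By Lemma A.2, $\Delta_t-\Delta_{t+m}=(3+o(1))W_t\|f\|^2/m^2$ and $\Delta_t=(1+o(1))W_t\|u\|^2/(2m)$. Since $6/(1+2^{-1/2})^2>2.05$, for large $m$ we have

$$\Delta_{t+m}\le\Big(1-\frac{2.05}m\Big)\Delta_t,\qquad W_{t+m}\ge\Big(1-\frac{2.01}m\Big)W_t .$$

Dividing gives the second bound.

Finally, (A.4) gives $|f_i|\le|u_i|+\frac3m\sum_{l<i}|f_l|$. Hence $\sum_i|f_i|\le (1+3/m)^m\sum_i|u_i|=O(m^{-1/2})$. The third bound follows because $|\alpha'-\alpha|=O(|u_1|/m)$. □

In period 2, the normalized weights are $1/(m+1)$ at odd positions and $1/(m-1)$ at even positions. So $r=2/(m+1)$ and $S/W=\sqrt{1-r}+r/2$. This gives

$$E_2=m^3\big(\sqrt{1+r}-\sqrt{1-r}-r\big)=1-\frac3m+O(m^{-2}). \tag{A.5}$$

Call each block of $m$ periods starting at $2,2+m,2+2m,\dots$ a *lap*. Lemma A.3 applies to every lap. Hence Lemma A.2 applies for all $t\ge2$, we always have $\|u\|\le(1+o(1))/m$, and $u(t)\to0$ as $t\to\infty$ for fixed $m$.

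The logarithm in (A.3) is strictly concave in $r$, vanishes with positive slope at $0$, and tends to $-\infty$ at $1$. It therefore has a unique zero $r^*$ in $(0,1)$. Since $r_t$ stays away from zero, (A.3) implies $r_t\to r^*$. The limiting weights follow from $g\to0$ and (A.1), and the rate follows from (3.1). This proves part (2) for the sweep.

A.3. **The first lap.** In period 2, direct calculation gives $u_m=-1/m+O(m^{-2})$, and all other coordinates are $O(m^{-2})$. By (A.2), the exceptional coordinate moves down one position and changes sign in each period. Until it reaches position 1, the largest of the other coordinates in absolute value grows by a factor of at most $1+3/m$ per period. Each $k_i$ is then $O(m^{-3})$. Therefore, for $2\le t\le m+1$,

$$u_{m+2-t}(t)=\frac{(-1)^{t-1}}m+O(m^{-2}),\qquad u_i(t)=O(m^{-2})\ \text{ for all other } i. \tag{A.6}$$

In particular $u_1(m+1)=-(1+o(1))/m$. By Lemma A.2 and (A.5), period $m+1$ alone reduces $\Delta$ by $(6+o(1))\Delta_2/m$. Since $W_{m+2}/W_2=1-(2+o(1))/m$, we obtain $E_{m+2}\le1-(7+o(1))/m$. Lemma A.3 then yields

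$$E_t\le1-\frac{5+o(1)}m\qquad\text{for all }t\ge m+2. \tag{A.7}$$

A.4. **The sweep uses a best cut.** Let

$$x_i=\frac{(-1)^{i-1}}2\log\frac{w_{i+1}}{w_i}=u_i+|\log \gamma_i|=u_i+\frac{1+o(1)}m .$$

By (4.2), for $2\le l\le m$ we have $e^1-e^l=4\sum_{i\in I_l}a_i\sinh x_i$, where

$$I_l=\{2,4,\dots,l-1\}\ \text{ for odd } l,\qquad I_l=\{l+1,l+3,\dots,m\}\ \text{ for even } l.$$

Suppose $I_l$ has $n\ge2$ elements. Since $\sum_{i\in I_l}|u_i|\le(1+o(1))\sqrt n/m$,

$$e^1-e^l\ge\frac{4W}{m^2}\Big((1-o(1))n-(1+o(1))\sqrt n\Big)>0 .$$

Thus cut 1 is the unique best cut whenever $x_2>0$ and $x_m>0$.

In period 1 all cuts tie, and the choices are rotations of each other. In period 2 we have $x_2>0$ and $x_m=0$, so the best cuts are $1$ and $m-1$. These choices are reflections of each other. For $3\le t\le m+1$, (A.6) gives $x_2>0$ and $x_m>0$.

Now let $t\ge m+2$, and suppose $x_i\le0$ for some $i\in\{2,m\}$. We derive a contradiction with (A.7). Since $u_i\le-|\log\gamma_i|$ and $\|u\|\le(1+o(1))/m$,

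$$u_i=-\frac{1+o(1)}m,\qquad Q:=\sum_{s\ne i}u_s^2=o(m^{-2}).$$

We also have $a_i\ge w_1$. If $i=m$, this holds because $x_m\le0$ means $w_m\ge w_1$. If $i=2$, then $x_2\le0<x_1$, so $w_3\ge w_2>w_1$.

Put $\xi=mr/2=mw_1/W=1+o(1)$. Using $\cosh u-1\ge u^2/2$ and $u_i^2\ge\frac14\log^2(1+r)\ge\frac14r^2(1-r)$, we find

$$E\ge\xi^3(1-r)+(1-o(1))m^2Q\ge1+3\log\xi-\frac{2+o(1)}m+(1-o(1))m^2Q. \tag{A.8}$$

To estimate $\xi$, write

$$\log\frac{w_l}{w_1}=2\sum_{s<l}\log \gamma_s+2\sum_{s<l}g_s .$$

The first term is $O(1/m)$, and its average over $l$ is $r/2-mr^2/4+O(m^{-2})=o(1/m)$. The second is at most $2|u_i|+2\sqrt{mQ}=o(m^{-1/2})$ in absolute value. Since $1/\xi$ is the average of $w_l/w_1$, expanding the exponential gives

$$-\log\xi=2\sum_s\Big(1-\frac sm\Big)g_s+o(1/m).$$

By (A.3), $2\sum_sg_s=-r(1-\xi)+O(m^{-3})=o(1/m)$. Hence, for any fixed $b$,

$$3\log\xi=\sum_s\Big(\frac{6s}m-b\Big)g_s+o(1/m).$$

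Choose $b=5$ if $i=m$, and $b=1$ if $i=2$. Since $g_m=u_m$ and $g_2=-u_2$, the term $s=i$ equals $-(1+o(1))/m$ in both cases. Also $\int_0^1(6z-b)^2dz=7$ in both cases. By Cauchy–Schwarz, the sum of the other terms has absolute value at most

$$\sqrt{(7+o(1))mQ}\le(1-o(1))m^2Q+\frac{7/4+o(1)}m,$$

where the coefficient of $m^2Q$ can be taken equal to the one in (A.8). Substituting in (A.8) gives

$$E\ge1-\frac{19/4+o(1)}m .$$

This contradicts (A.7) for large $m$. The algorithm therefore coincides with the sweep up to rotation and reflection, proving parts (1) and (2).

A.5. **Decisions.** Fix a price $p$ and let $\varepsilon_s=y(p)h_s(p)$. The sum $\varepsilon_s+\varepsilon_{s+1}$ equals $2$ if the sweep crosses $p$ between periods $s$ and $s+1$, and equals $0$ otherwise. Let $n_t$ count the crossings with $s<t$.

Within a lap, the partial sums of $\varepsilon_s$ are bounded. The votes equal $(2+o(1))/m$ and have total variation $o(1/m)$. Summation by parts therefore gives $\sum\alpha_s\varepsilon_s=\frac2m\sum\varepsilon_s+o(1/m)$ over any initial segment of a lap. Periods $2,\dots,t$ meet at most $n_t+1$ laps, and $\alpha_1=(1+o(1))/m$. Since $\varepsilon_1+2\sum_{s=2}^t\varepsilon_s=2n_t+\varepsilon_t$, we obtain

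$$m\,y(p)F_t(p)=2n_t+\varepsilon_t+o(1)(n_t+1).$$

For large $m$, a mistake thus occurs exactly when $n_t=0$ and $\varepsilon_t=-1$. This cannot happen in consecutive periods. By period $m+1$ every price has been crossed. In period $m$, the only price not yet crossed has $\varepsilon_m=1$ and $\varepsilon_{m-1}=-1$. This proves part (3). □

## Appendix B. Proof of Theorem 5.2(2)

Let $T=\lfloor G^2/500\rfloor$ and $z_t=e_t(h_t)/2$. If cut $j$ is used in period $t$, let $B_t$ be the value of $a_j$ just afterwards. Call the four cuts next to the hidden prices *inner*. Initially $a_j=3$ at the inner cuts, and $8\le a_j\le\sqrt{72}$ at all others. By Lemma 4.1, no $a_j$ ever increases.

**Lemma B.1.** *There is an absolute constant $K$ such that $\sum_{t\ge1}(z_t-B_t)^2\le KG$.*

*Proof.* After cut $j$ is used, its score is zero. By (4.2), its neighbors then have scores $2w_j$ and $2w_{j+1}$. Hence $z_{t+1}\ge B_t$.

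Let $s_t=S_t-S_{t+1}=B_t(e^{\alpha_t}-1)$. By (3.1),

$$W_t^2-W_{t+1}^2=4z_t^2,\qquad W_t+W_{t+1}=2z_t\frac{e^{\alpha_t}+1}{e^{\alpha_t}-1}.$$

Since $S\le W$, we have $S_t^2-S_{t+1}^2\le(W_t+W_{t+1})s_t=4z_tB_t+2z_ts_t$. Summing over $t\le n$,

$$\sum_{t\le n}\big(4z_t^2-4z_tB_t-2z_ts_t\big)\le W_1^2-S_1^2 .$$

The right side is $O(G)$, because initially $W-S=\frac12\sum_j(\sqrt{w_j}-\sqrt{w_{j+1}})^2$ has only eight nonzero terms.

Since $B_t+s_t\le\sqrt{72}$,

$$2z_ts_t\le(z_t-B_t)^2+s_t^2+2B_ts_t\le(z_t-B_t)^2+2\sqrt{72}\,s_t .$$

Each summand is therefore at least $(z_t-B_t)^2+2(z_t^2-B_t^2)-2\sqrt{72}\,s_t$. Finally, $\sum_ts_t\le S_1\le G$, and $z_{t+1}\ge B_t$ gives $\sum_{t\le n}(z_t^2-B_t^2)\ge-B_n^2\ge-72$. □

**Lemma B.2.** *For large $G$ and all $t\le T$, we have $W_t\ge6.16\,m$ and $z_t\ge3.08$. Moreover $\bar\alpha:=\max_{t\le T}\alpha_t=O(G^{-1/2})$.*

*Proof.* Let $A=\frac1m\sum_{t\le T}\alpha_t$. The sum $\sum_j\log w_j=\sum_j\log a_j$ falls by $\alpha_t$ in period $t$. The initial geometric mean of the run weights is $8-O(1/m)$. The inequality of arithmetic and geometric means thus gives

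$$W_{T+1}\ge\big(8-O(1/m)\big)\,m\,e^{-A}.$$

We also have $W_{T+1}=G/\prod_{t\le T}\cosh\alpha_t$ and $G=8m-10$. By Jensen's inequality,

$$T\log\cosh(mA/T)-A\le O(1/m).$$

As a function of $A$, the left side is convex and vanishes at zero. Since $T/m^2\to0.128$, its value at $0.26$ tends to $0.26^2/0.256-0.26>0$. Hence $A<0.26$ for large $G$. The bound on $W_t$ follows from $8e^{-0.26}>6.16$.

Summing (4.2) gives $\sum_je^j=W$, so $z_t\ge W_t/(2m)\ge3.08$. Lemma B.1 gives $z_t=O(\sqrt G)$, so $r_t=2z_t/W_t=O(G^{-1/2})$. □

**Lemma B.3.** *For large $G$, no inner cut is used in the first $T$ periods.*

*Proof.* When cut $j$ is selected, $e^j\ge e^{j-2}$ and $e^j\ge e^{j+2}$. By (4.2), this means $w_j\ge w_{j-1}$ and $w_{j+1}\ge w_{j+2}$. At that moment, therefore,

$$a_j^2\ge a_{j-1}a_{j+1}. \tag{B.1}$$

Suppose an inner cut is first selected in period $\tau\le T$. Rotate and reflect the numbering so that the hidden price is run $0$ and the selected cut is $0$. At the start of period $\tau$ we have $a_{-1}=a_0=3$, so (B.1) gives $a_1\le3$.

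Let $J=\lfloor G^{1/5}\rfloor$. For large $G$, none of the cuts $1,\dots,J$ is inner, and $3\exp(J^2\bar\alpha)\le3.01$. We claim that at the start of period $\tau$,

$$a_l/a_{l-1}\le \exp\big(2(l-1)\bar\alpha\big)\quad\text{and}\quad a_l\le3.01\qquad(1\le l\le J).$$

This holds for $l=1$. Suppose it holds up to $l<J$. Since $a_l<8$, cut $l$ has been used, and (B.1) held at its last use. That use reduced $a_l$ by a factor of at most $\exp(\bar\alpha)$, and its neighbors have not increased since. Thus $a_{l+1}/a_l\le \exp(2\bar\alpha)\,a_l/a_{l-1}$. Multiplying the ratios gives $a_{l+1}\le3\exp(J^2\bar\alpha)$, which proves the claim.

Each of these $J$ cuts has fallen from at least $8$ to at most $3.01$. So, for each of them, the periods in which it was used with $B_t\le3.04$ carry a total vote of at least $\log(3.04/3.01)$. In any such period, Lemma B.2 gives

$$z_t-B_t\ge0.04,\qquad z_t-B_t\ge z_t/77,\qquad z_t=r_tW_t/2\ge m\alpha_t .$$

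Consequently

$$\sum_t(z_t-B_t)^2\ge\frac{0.04}{77}\,mJ\log\frac{3.04}{3.01}.$$

Since $J\to\infty$, this contradicts Lemma B.1. □

By Lemmas 4.1 and B.3, $F_t$ is constant on each cluster for $t\le T$. Number the runs of a cluster $-1,0,1$, and let $\mu$ be the value of $yF_t$ on its two outer runs. If $\mu\le0$, then in period $t+1$ the scores of cuts $-2$ and $1$ sum, by (4.2), to

$$2(w_{-1}-w_0+w_1)=2\big(18\exp(-\mu)-\exp(\mu)\big)\ge34 .$$

Hence $z_{t+1}-B_{t+1}\ge8.5-\sqrt{72}>0$. By Lemma B.1, this happens in only $O(G)$ periods. In every other period $t\le T$, the whole cluster receives the label of its outer runs. □

## Appendix C. Proof of Proposition 5.3

We first show that profit is at most $\Psi(q)$ if the discounted frequency of mistakes at every price is at most $q$. The argument adapts Rubinstein's calculation for rational buyers.

Fix a price $p$ with mistake frequency $q_p\le q$, and let $\lambda_\theta=\pi_\theta\sigma(p|\theta)$. If $p$ is good, then $(\lambda_L+\lambda_H)p\le\lambda_Lv_L+\lambda_Hv_H$, and average demand is $N_2+(1-q_p)N_1$. Profit from $p$ is therefore at most

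$$\lambda_LNv_L+\lambda_H\big[N_2(v_H-c_2)-(1-q)N_1(c_1-v_H)\big].$$

If $p$ is bad, only type 1 buys. Since $p\le v_H<c_1$, profit from $p$ is at most $\lambda_LqN_1v_H$. Summing over prices gives $\Psi(q)$.

Theorem 5.2(1) allows $q=1-\delta^{G^2}\le G^2(1-\delta)$, which gives the upper bound in part (1). For the lower bound, charge $v_H$ in state $H$. In state $L$, charge $v_H$ with a small probability and $v_L$ otherwise. One threshold fits this list, and profit approaches $\Pi_*$.

For part (3), Theorem 5.1(3) allows

$$q=(1-\delta)(1+\delta^2+\dots+\delta^{G-3})=\frac{1-\delta^{G-1}}{1+\delta}.$$

For part (2), suppose first that $x<\infty$. Take the longest camouflaged list with at most $G$ prices. Put its lowest price at $v_L$ and all others just below $v_H$. Charge $v_L$ and the bad prices only in state $L$, and the remaining good prices only in state $H$. This produces the required labels for any positive probabilities.

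In state $H$, put nearly all probability on the hidden good price. In state $L$, put nearly all probability on $v_L$ if $Nv_L\ge N_1v_H$, and on the hidden bad price otherwise. In a period when the buyer accepts the first cluster and rejects the second, profit is arbitrarily close to $\Psi(1)$. In any other period it is lower, in the limit, by at most

$$\pi_LN_1v_H+\pi_HN_1(c_1-v_H)\le N_1c_1 .$$

By Theorem 5.2(2), these other periods have discounted frequency at most

$$\delta^{\lfloor(G-31)^2/500\rfloor}+CG(1-\delta)\longrightarrow e^{-x/500}.$$

This proves the claim for finite $x$. The case $x=\infty$ follows because $V$ is nondecreasing in $G$. □
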